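# A Clock-Free Proof of Orponen's Asynchronous Simulation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Orponen's theorem that a symmetric threshold network with no self-connections, updated in a fixed cyclic order, can be simulated by a symmetric network updated in arbitrary order. The proof needs no counter. For a network of $n$ units, the simulator has $6n+6$ units and makes at most $4n+4$ state changes per simulated change. It does not depend on a time bound, and it stops within $2n$ further changes once the simulated computation has converged.

## 1 Introduction

A computation on a threshold network usually depends on the order in which the units are updated. If no order is imposed from outside, the network must enforce one itself. This is difficult when the weights are symmetric. Such a network descends an energy function [6], so a control signal cannot keep circulating unless something pays for each circuit.

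Orponen [11] solved the problem as follows. Let $N$ be a symmetric network of $n\ge2$ units with no self-connections and a cyclic update order, and let $t\ge1$. His main theorem (Theorem 2 of [11]) gives a symmetric network of
$$8\log_2t+6n+8\log_2n+10$$
units which, under any update order, reproduces $t$ state changes of $N$ within $38(n-1)t$ changes of its own. (The condition $n\ge2$ is implicit there, since the time bound vanishes for $n=1$.) The simulation is driven by Haken's exponentially long binary counter [4], which is attached to $N$ through address decoders and a latch. Other constructions in which all descents are exponentially long have since been found [5, 9, 10], but these concern only the counter. We know of no other proof of the simulation theorem.

In this paper we show that the counter is unnecessary, because each state change of $N$ releases energy that can pay for finding the next one. A weakly weighted wave travels along the update order until it meets an unstable unit. That unit then changes state in four quarter steps, and it cannot reach the halfway point until the wave behind it has been erased. The resulting network has $6n+6$ units and reproduces $t$ changes within $(4n+4)t$ changes of its own, which is within both of Orponen's bounds. It also converges promptly when $N$ does. This answers the question that closes [11] in the case of cyclically updated symmetric nets without self-connections.

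The tools are known. Weights of very different sizes, which let one part of a network read another without disturbing it, are used in [4, 11, 12]. The unary encoding in Lemma 1 appears in [7] and, as the domain-wall encoding, in [2]. Intermediate values are used to control local search by Cohen et al. [3] and by Kaznatcheev and van Marle [8]. The latter make *steepest* ascent follow a prescribed priority order, using interactions of higher arity. What is new here is the wave and its resetting, which make *every* descent of a quadratic energy follow the cyclic order.

The main proof is in Section 4. Section 3, which is independent of it, gives a short proof of the companion result of [11] for asymmetric nets. For background on these models, see the survey [13].

## 2 Preliminaries

A *threshold network* has units with states $x_i\in\{0,1\}$, weights $w_{ij}$ and thresholds $\theta_i$. An update of unit $i$ sets
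$$x_i\leftarrow\operatorname{sgn}(h_i),\qquad\text{where } h_i=h_i(x)=\sum_jw_{ij}x_j-\theta_i$$
is the *field* of the unit, and $\operatorname{sgn}(s)$ is $1$ for $s\ge0$ and $0$ otherwise. A unit is *stable* if updating it would change nothing. An update of an unstable unit is a *changing update*. The network is *symmetric* if $w_{ij}=w_{ji}$ for all $i,j$, and has *no self-connections* if all $w_{ii}=0$. We write $[P]$ for $1$ if $P$ holds and $0$ otherwise.

Throughout, $N$ has $n$ units and no self-connections, and is updated in the order $1,\dots,n,1,\dots$. In particular, $h_i$ does not depend on $x_i$, so a unit that has just changed is stable.

The simulator $N'$ has no prescribed order. A *run* of $N'$ is any maximal sequence of changing updates. We designate $n$ units of $N'$ as *visible*. On input $x$, the visible units start in state $x$, and every other unit starts with a constant or a copy of a bit of $x$. We say that $N'$ *simulates* $N$ if, for every $x$ and in every run, the visible units undergo exactly the changes of $N$ started from $x$, in the same order.

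Lower the thresholds of $N$ slightly, and then multiply all weights and thresholds by a small positive constant. This preserves both the behavior of $N$ and symmetry, and lets us assume that
$$0<|h_i(x)|<1\qquad\text{for all $i$ and all binary } x.$$
Stability can now be read off the affine function $g_i=x_i-h_i$. For binary $x$,
$$
\begin{aligned}
-1<g_i<0&\quad\text{if $i$ is unstable and } x_i=0,\\
0<g_i<1&\quad\text{if $i$ is stable},\\
1<g_i<2&\quad\text{if $i$ is unstable and } x_i=1.
\end{aligned}\tag{1}
$$
In both constructions, control passes a unit only after the two threshold tests $g_i>0$ and $g_i<1$.

## 3 Asymmetric Nets

Without the symmetry requirement, a standard twisted ring counter can carry the control. Site $i$ of $N'$ consists of the visible unit $x_i$ and two units $a_i,b_i$, both initially $0$. Writing $b_0$ for $1-b_n$, we use the rules
$$
\begin{aligned}
x_i&\leftarrow\operatorname{sgn}(h_i+2x_i-1+b_{i-1}-2a_i+b_i),\\
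a_i&\leftarrow\operatorname{sgn}(g_i-2+2b_{i-1}+a_i),\\
b_i&\leftarrow\operatorname{sgn}(-g_i-1+2a_i+b_i).
\end{aligned}
$$
By (1), nothing changes at site $i$ while the triple $b_{i-1}a_ib_i$ is $000$ or $111$. For the other triples that occur, the possible changes are as follows.

| $b_{i-1}a_ib_i$ | $x_i$ changes if | otherwise |
|---|---|---|
| $100$ | $g_i<0$ | $a_i$ turns on |
| $110$ | $g_i>1$ | $b_i$ turns on |
| $011$ | $g_i>1$ | $a_i$ turns off |
| $001$ | $g_i<0$ | $b_i$ turns off |

Initially site $1$ has the triple $100$ and all others have $000$. A site starting from $100$ or $011$ changes $a_i$ and then $b_i$, and on the way it changes $x_i$ exactly if unit $i$ is unstable in $N$. The change of $b_i$ ends the activity at this site and puts the cyclically next site in state $100$ or $011$. So exactly one changing update is available at any time, and the sites perform the updates of $N$ in order.

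**Theorem 1.** *A cyclically updated network $N$ of $n$ units with no self-connections is simulated by an asymmetric network of $3n$ units. In every run, the first $t$ changes of $N$ are reproduced within $(2n+1)t$ changing updates.*

*Proof.* If $n$ consecutive updates of $N$ change nothing, then $N$ has converged. Hence the first $t$ changes occur within $nt$ updates. Each update costs two control changes, and each change of $N$ costs one more. ∎

The corresponding bounds in Theorem 1 of [11] are $4n$ and $6nt$.

## 4 Symmetric Nets

### Networks from lists of priorities

We shall specify the simulator by what it minimizes. Consider finitely many variables, each ranging over a finite ordered set. A *move* changes one variable to an adjacent value. A function is *pairwise* if it is a sum of terms that each depend on at most two variables. Given pairwise functions $E_1,\dots,E_r$, call a move *improving* if it decreases $(E_1,\dots,E_r)$ lexicographically, and *neutral* if it changes none of them.

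Encode a variable with values $v_0<\dots<v_k$ by $k$ bits, writing $v_a$ as $1^a0^{k-a}$.

**Lemma 1.** *There is a symmetric network on these bits, with no self-connections, such that at the code of any assignment with no neutral move, the changing updates are exactly the improving moves.*

*Proof.* If a variable has bits $u_1,\dots,u_k$, the indicator of its value $v_a$ is $u_a-u_{a+1}$, where $u_0=1$ and $u_{k+1}=0$. So each $E_l$ can be written as a multilinear polynomial of degree at most two in the bits. Let $E_0$ be the sum of $(1-u_a)u_{a+1}$ over all variables and all $1\le a<k$. It is zero on codes and positive on all other bit strings.

For small enough $\varepsilon>0$, the function $F=\sum_{l=0}^r\varepsilon^lE_l$ orders the finitely many bit strings in the same way as $(E_0,\dots,E_r)$ does lexicographically. Indexing all the bits together, write
$$F=c-\sum_{p<q}W_{pq}u_pu_q+\sum_p\Theta_pu_p,$$
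and take the network with weights $W_{qp}=W_{pq}$ and thresholds $\Theta_p$. Turning a unit on changes $F$ by minus its field. Hence a bit flip that alters $F$ is a changing update if and only if it lowers $F$. Finally, each move is a single bit flip, and every other flip from a code raises $E_0$. ∎

### The simulator

Let $N$ be symmetric. Add an isolated unit $0$ with $x_0=0$ and $h_0=-\frac12$. It is always stable and only marks the starting point. Indices, which we call *sites*, are now taken modulo $n+1$. Each site has two variables,
$$x_i\in\{0,\tfrac14,\tfrac12,\tfrac34,1\},\qquad y_i\in\{0,1,2\}.$$
The affine functions $h_i$ and $g_i$ extend to fractional $x$. Site $i$ is *awake* if $y_i\ge1$, and *in transit* if $0<x_i<1$. With $e_i$ the $i$th unit vector, put
$$\tau_i=[0<x_i<1],\qquad d_i=\|y-2e_i\|_1=2-y_i+\sum_{j\ne i}y_j .$$

Let $N'$ be the network that Lemma 1 gives for the following pairwise functions:
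$$
\begin{aligned}
E_1&=\sum_{i<j}\tau_i\tau_j+\sum_i\tau_i\,[y_i=0]+\sum_i[x_i=\tfrac12]\,d_i,\\
E_2&=-\sum_{i<j}w_{ij}x_ix_j+\sum_i\theta_ix_i,\\
E_3&=\sum_i\tau_i\,d_i,\\
E_4&=-\sum_i[y_i=2]\,g_i,\\
E_5&=\sum_i[y_i\ge1]\,\bigl(g_{i-1}+1-2[y_{i-1}=2]\bigr).
\end{aligned}
$$
Here $E_2$ is the usual energy of $N$, $E_3$ erases the wave, and $E_4$ and $E_5$ advance it. The simulator starts from the input $x$ and $y=2e_0$. Its visible units are the first bits of the codes of $x_1,\dots,x_n$.

Call an assignment *legal* if $E_1=0$, that is, if

- **(a)** at most one site is in transit;
- **(b)** a site in transit is awake;
- **(c)** $x_i=\frac12$ only when $y=2e_i$.

The initial assignment is legal, and a move from a legal assignment to an illegal one raises $E_1$. Moves between legal assignments obey three rules.

**(R1)** *A move of $x_i$ is improving exactly when its direction is the sign of $h_i$.*

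Site $i$ is in transit before or after the move, so by (a) all other $x_j$ are binary. Hence $h_i\neq0$. A move by $\pm\frac14$ changes $E_2$ by $\mp h_i/4$.

**(R2)** *While site $j$ is in transit, a move of $y$ is improving exactly when it brings $y$ closer to $2e_j$.*

Such a move leaves $E_2$ fixed and changes $E_3=d_j$ by $\pm1$.

**(R3)** *While no site is in transit, the move $y_i:1\to2$ is improving exactly when $g_i>0$, and the move $y_i:0\to1$ exactly when $y_{i-1}=2$ and $g_{i-1}<1$. The reverse moves are improving exactly when the respective conditions fail.*

These moves leave $E_2$ and $E_3$ fixed. The first changes $E_4$ by $-g_i$. The second leaves $E_4$ fixed, and changes $E_5$ by $g_{i-1}-1$ if $y_{i-1}=2$, and by $g_{i-1}+1>0$ otherwise. By (1), none of these amounts is zero.

In particular, no move from a legal assignment is neutral. By Lemma 1, the runs of $N'$ are exactly the maximal sequences of moves that respect (a)–(c) and follow (R1)–(R3).

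### One round of the simulation

Suppose that $x$ is binary, unit $i$ of $N$ is stable at $x$, and $y=2e_i$. This holds initially with $i=0$. We follow an arbitrary run from here.

*The wave advances.* Suppose $y$ equals $2$ on an arc $i,\dots,l$ of stable sites and $0$ elsewhere, as it does at first with $l=i$. No $x$-variable can move: on the arc by (R1), and elsewhere by (b). By (R3) and (1), no $y$-variable on the arc can drop, and the only available move wakes site $l+1$, provided that site lies outside the arc. If $l+1$ is stable, the only next move is $y_{l+1}:1\to2$, which extends the arc.

Consequently, if all sites are stable, the arc fills the ring in $2n$ moves and the run ends. Otherwise the wave wakes the first unstable site $j=i+k$, where $1\le k\le n$.

*The wave stops.* By (R3), site $j$ cannot fall asleep again. It cannot wake its successor either, since that would take both $g_j>0$, to reach $y_j=2$, and $g_j<1$. Apart from the move $y_j:1\to2$ when $g_j>1$, which cannot be undone, the only available move is the first quarter step of $x_j$. So $j$ enters transit.

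*The wave is erased.* Now (a) freezes all other $x$-variables. Thus $h_j$ is constant, and by (R1) $x_j$ cannot turn back. By (c), it cannot go on until $y=2e_j$. By (R2), the available moves until then are exactly those that bring $y$ closer to $2e_j$; these are legal because they keep $j$ awake. In whatever order they occur, $y$ reaches $2e_j$.

*The change is completed.* Now (R2) freezes $y$, and $x_j$ makes its remaining three quarter steps.

At this point $x$ is binary, unit $j$ is stable, and $y=2e_j$, so the next round can begin. The only change to $x$ has been at the first unstable unit after $i$, which is precisely the next change made by $N$. We obtain the following theorem.

**Theorem 2.** *Let $N$ be a symmetric network of $n$ units with no self-connections and a cyclic update order. Then $N$ is simulated by a symmetric network $N'$ of $6n+6$ units with no self-connections. In every run of $N'$, the first $t$ changes of $N$ are reproduced within $(4n+4)t$ changing updates. If $N$ converges after $T$ changes, every run of $N'$ ends within $(4n+4)T+2n$ changing updates.*

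*Proof.* Correctness follows by induction on the rounds, since the visible bit of $x_j$ changes exactly once when $x_j$ travels from one end of its range to the other. Each of the $n+1$ sites uses $4+2$ bits.

In a round from $i$ to $j=i+k$, each of $y_{i+1},\dots,y_j$ rises twice, each of $y_i,\dots,y_{j-1}$ falls twice, and $x_j$ moves four times. This makes $4k+4\le4n+4$ moves. Once $x$ is stable, the final wave takes $2n$ moves. ∎

For $n\ge2$ we have $4n+4\le12(n-1)$. So Theorem 2 implies Theorem 2 of [11], with one network serving for all $t$.

### Remarks

*Simultaneous updates.* As in [11], arbitrary sets of units of $N'$ may be updated at once. Several moves are available only in two situations. When the wave stops, moving $x_j$ and $y_j$ together has the same effect as moving $x_j$ and then $y_j$. During erasure, the available moves concern distinct variables and can be made in any order. So every simultaneous step is a segment of a run.

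*Parallel computations.* The doubling construction [1, 14] turns a symmetric network of $n$ units with parallel updates into a cyclically updated symmetric network of $2n$ units with no self-connections. One sweep of the latter performs two parallel steps. Theorem 2 then gives an asynchronous symmetric simulator with $12n+6$ units.

## 5 Conclusion

A cyclically updated symmetric network without self-connections supplies enough energy to drive its own sequencing. Its asynchronous simulation therefore needs no clock, time bound or termination signal.

We have not treated negative self-connections, which [11] discusses separately from its theorems. With them $N$ may cycle forever, and a symmetric simulator without self-connections can follow such a computation only for a bounded time. Also, the asymmetric simulator of Section 3 keeps running after $N$ has converged, so our convergence claim concerns the symmetric case only.
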